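\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[section]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Try}{\textsc{Try}}
\newcommand{\Sieve}{\textsc{Sieve}}
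\newcommand{\Price}{\textsc{Price}}
\newcommand{\fail}{\textsf{fail}}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Acceptance Mechanisms for Parallel MCMC:\\
Arbitrary Involutions, Near Optimality, Linear Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Glatt-Holtz, Holbrook, Krometis and Mondaini on multiproposal Markov chain Monte Carlo states that a sampler built from $p$ involutions is reversible if its acceptance probabilities solve a balance equation. The known general solutions each have a drawback: the Barker rule needs a summation condition, the Metropolis rule can lose a factor $p$, and delayed rejection visits up to $2^p$ states. We solve the equation nearly optimally, for arbitrary involutions on a general state space and with no further hypothesis. For each budget $n$ we give an explicit solution that uses at most $n$ target evaluations on average in equilibrium, improves with $n$ in the Peskun order, and has an acceptance rate within a factor $2+p/n$ of that of every other solution. No exact procedure with this budget can guarantee a factor below $p/n$.

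We then pass from the acceptance rate to any prescribed measure of jump quality, such as a Dirichlet form or the mean squared jump distance. Here $2p$ evaluations on average bring us within a factor $12$ of the optimum. A parallel version on $p$ processors needs only $p^{o(1)}$ rounds from every starting state and loses a factor $p^{o(1)}$. We also prove a converse to the reversibility theorem, and we show that the spectral gap of the multiproposal preconditioned Crank--Nicolson sampler is nondecreasing in the number of proposals.
\end{abstract}

{\noindent\small\it {\bf Keywords:} Parallel (multiproposal) Markov chain Monte Carlo, involutive MCMC, delayed rejection, Peskun ordering, Dirichlet forms, fractional matchings.}

\setcounter{tocdepth}{1}
{\footnotesize\tableofcontents}

\section{Introduction}\label{sec:intro}

A Metropolis--Hastings algorithm consists of a proposal and a rule for accepting it. When there is one proposal, the second ingredient is settled. The Metropolis--Hastings--Green probability is available for every involution of an extended phase space, it costs one evaluation of the target, and no other balanced rule accepts more often \cite{Pes73,Tie98,ALL20}. The designer of a sampler can therefore concentrate on the proposal.

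Parallel hardware makes it attractive to generate a cloud of $p$ proposals at every step. Glatt-Holtz, Holbrook, Krometis and Mondaini \cite{GHKM24} describe such samplers by a target $\mu$ on a space $X$, an auxiliary kernel $\cV$ from $X$ to a space $Y$, involutions $S_j$ of $X\times Y$, and acceptance probabilities $\alpha_j$. Their main result, \cite[Theorem 2.2]{GHKM24}, gives reversibility provided that
\begin{equation}\label{eq:intro}
 \alpha_j(S_jz)\,S_j^*\cM(dz)=\alpha_j(z)\,\cM(dz)\quad\text{for every }j,
 \qquad \cM(dq,dv)=\cV(q,dv)\mu(dq).
\end{equation}
This theorem verifies a mechanism once one has been found. Finding a good one is harder, because the constraint $\sum_j\alpha_j=1$ couples the equations \eqref{eq:intro} along whole orbits of the group generated by the $S_j$.

Two solutions are given in \cite{GHKM24}. The Barker solution requires $\sum_kS_k^*\cM$ to be invariant under each $S_j$, which the authors point out is restrictive for Hamiltonian integrators. The Metropolis solution is a mixture of single proposal kernels \cite{GHKM26}, so it draws no benefit from the cloud. We look for a rule that retains the three virtues of the single proposal rule: it should apply to all involutions, cost about one evaluation per proposal, and be nearly as good as any other rule.

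\subsection{Contribution overview}

Our main result, Theorem \ref{thm:main}, provides such a rule. Its only hypothesis is that the $S_j$ are involutions, and \eqref{eq:intro} becomes a conclusion. The rule makes up to $n$ attempts from the current state. At attempt $i$ it submits a random proposal to the usual Metropolis test. If the test is passed, it moves to the proposal provided that \emph{the same rule, started from that proposal with $i-1$ attempts, would not move}.

This recursion has up to $2^n-1$ nodes, but we prove that in equilibrium it visits at most $n$ of them on average. The resulting mechanism $\alpha^{(n)}$ increases with $n$ in the Peskun order, and its acceptance rate satisfies
\[
 \Acc(\beta)\le\Big(2+\frac pn\Big)\Acc(\alpha^{(n)})
 \qquad\text{for every solution $\beta$ of \eqref{eq:intro}.}
\]
The competitor $\beta$ may be designed with complete knowledge of the target and at any cost. Proposition \ref{prop:lower} shows that the term $p/n$ cannot be improved. Table \ref{tab} compares the guarantees.

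\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Rule & Evaluations per step & Worst loss in acceptance rate\\
\midrule
Metropolis solution of \cite{GHKM24} & $1$ & $p$\\
Select by density, then accept or reject & any number & at least of order $\sqrt p$ (Proposition \ref{prop:hubs})\\
Delayed rejection & up to $2^p-1$ & at most $2$\\
Algorithm \ref{alg:try} & at most $n$ on average & at most $2+p/n$\\
Any exact procedure & at most $n$ on average & at least $p/n$\\
\bottomrule
\end{tabular}
\caption{Loss relative to the best solution of \eqref{eq:intro}, for $p$ arbitrary involutions.}\label{tab}
\end{table}

Frequent moves are of little use if they are short. Theorem \ref{thm:score} therefore treats an arbitrary symmetric score of a move. With $2p$ evaluations on average, it attains at least $1/12$ of the largest possible mean score. On a finite state space, a mixture of these mechanisms attains the optimal spectral gap up to the same factor (Corollary \ref{cor:gap}).

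Theorem \ref{thm:par} gives a version for $p$ processors with deterministic cost bounds. For any score, both its number of rounds and its loss are $2^{O(\sqrt{\log p})}$. The mean score per round is thus optimal up to a factor $p^{o(1)}$.

Three further results complete the picture. Proposition \ref{prop:conv} shows that every reversible multiproposal sampler satisfies \eqref{eq:intro} on a suitable extended space. Corollary \ref{cor:indep} extends our guarantees to competitors that are not given by involutions. Proposition \ref{prop:barker} proves that the spectral gap of the multiproposal preconditioned Crank--Nicolson sampler (mpCN) is monotone in $p$, a form of a conjecture in \cite[Section 6]{GHKM24}.

\subsection{Literature review}

Multiproposal samplers go back to the multiple-try method \cite{LLW00} and to \cite{Tje04}. The most recent form of the involutive criterion is \cite[Theorem 2.3]{GHKM26}, a refinement of \cite[Theorem 2.2]{GHKM24} that is used there to treat multiple-try kernels. Mixing rates uniform in $p$ for two preconditioned samplers are obtained in \cite{CGMS26}.

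Pozza and Zanella \cite{PZ25} prove that, off the diagonal, a reversible kernel with $p$ proposals is at most $p$ times a Metropolis--Hastings kernel. This bound and stationarity are all that we use about a competitor, so our results can be read as a constructive converse to theirs. More proposals do not always help: the spectral gap of a multiple-try sampler can tend to zero as $p$ grows \cite{CPW25}. Monotonicity does hold for iterated importance resampling \cite{LV25}.

The closest earlier mechanism is delayed rejection \cite{TM99,GM01,ALL20}. For involutions with $r_j=dS_j^*\cM/d\cM$ it reads
\[
 \alpha_j=\Big(1-\sum_{1\le k<j}\alpha_k\Big)\wedge r_j\Big(1-\sum_{1\le k<j}\alpha_k\circ S_j\Big).
\]
It leaves no rejection probability at one end of each admissible move, which gives the factor $2$ in Table \ref{tab} through \eqref{eq:cover} below. Unless the involutions satisfy special relations, the number of auxiliary states doubles at each stage; see \cite{MBC24} for the Hamiltonian case. Obtaining symmetry by simulating failures at both ends of a move is an idea found in Lee's one-hit kernel \cite{Lee12}, which is not recursive.

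Our constructions also draw on algorithms for matchings. A reversible chain on a graph is a fractional matching, a fact exploited for the fastest mixing problem in \cite{OZ22}, and it is classical that a maximal matching has at least half the maximum size. Recursive local simulation of a greedy matching is due to Nguyen and Onak \cite{NO08}, with average cost bounds on finite graphs in \cite{YYI12,Beh21}. Geometric weight classes appear in \cite{LPR09} and their random shift in \cite{ELMS11}. The nested sampling in Section \ref{sec:par} is inspired by the level tests of \cite{KMNT20}, and Corollary \ref{cor:gap} uses the separation argument of \cite{CV02}. These works concern finite combinatorial problems, while we need exact detailed balance for an arbitrary measure known only through density ratios. We borrow the ideas just listed and prove every estimate directly.

\section{A general solution of the balance equation}\label{sec:frame}

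Section \ref{sec:kernels} recalls the involutive framework. Section \ref{sec:main} contains the main result, and Section \ref{sec:score} extends it to general scores. Measure-theoretic tools are collected in Appendix \ref{app:tools}, and the proofs are in Appendix \ref{app:proofs}.

\subsection{Multiproposal kernels and reversibility}\label{sec:kernels}

Let $X$ and $Y$ be measurable spaces, $\mu$ a probability measure on $X$, and $\cV$ a Markov kernel from $X$ to $Y$. We write $z=(q,v)\in Z=X\times Y$ and $\Pi_1z=q$, and we define $\cM$ as in \eqref{eq:intro}. The pushforward of a measure $\nu$ under a map $S$ is $S^*\nu$. Let $S_0=I$, let $S_1,\dots,S_p:Z\to Z$ be measurable, and put $q_j=\Pi_1\circ S_j$.

\begin{Definition}
An \emph{acceptance mechanism} is a family $\alpha=(\alpha_0,\dots,\alpha_p)$ of measurable maps $Z\to[0,1]$ with sum $1$. Its Markov kernel is
\[
 P^\alpha(q,d\tilde q)=\sum_{j=0}^p\int_Y\alpha_j(q,v)\,\delta_{q_j(q,v)}(d\tilde q)\,\cV(q,dv).
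\]
A \emph{score} is a symmetric measurable map $w:X\times X\to[0,\infty)$, and the \emph{mean score} of $\alpha$ is
\[
 \cJ_w(\alpha)=\sum_{j=1}^p\int_Z\alpha_j\,w(q_0,q_j)\,d\cM .
\]
\end{Definition}

The score $w=1$ gives the acceptance rate $\Acc(\alpha)$, and $w=|q-\tilde q|^2$ gives the mean squared jump distance. The score $\frac12(f(q)-f(\tilde q))^2$ gives the Dirichlet form $\cE_\alpha(f)$. The spectral gap of a reversible $P^\alpha$ is $\inf_f\cE_\alpha(f)/\Var_\mu(f)$.

We keep the labels of \cite{GHKM24} for the following two conditions.
\begin{itemize}
\item[(H1)] $S_j\circ S_j=I$ for every $j$.
\item[(H3)] $S_j^*(\alpha_j\cM)=\alpha_j\cM$ for every $j$.
\end{itemize}
Under (H1), condition (H3) is the same as \eqref{eq:intro}. Together they make each measure $(q_0,q_j)^*(\alpha_j\cM)$ symmetric, so $P^\alpha$ is $\mu$-reversible. This is the reversibility statement of \cite[Theorem 2.2]{GHKM24}. It has the following converse, in which the enlargement of $Y$ depends on the sampler.

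\begin{Proposition}\label{prop:conv}
Let $X,Y$ be standard Borel and let $S_1,\dots,S_p$ be any measurable maps. If $P^\alpha$ is $\mu$-reversible, then on a larger auxiliary space there are a kernel, $p$ maps and a mechanism that satisfy (H1) and (H3) and that produce, from $\mu$-almost every state, the same joint law of the unordered cloud and the next state.
\end{Proposition}

\subsection{Main result}\label{sec:main}

Assume (H1). Let $\cM\wedge S_j^*\cM$ be the largest measure below both $\cM$ and $S_j^*\cM$, and fix versions of
\[
 a_j=\frac{d(\cM\wedge S_j^*\cM)}{d\cM}:Z\to[0,1],\qquad j=1,\dots,p.
\]
These are the single proposal Metropolis--Hastings--Green probabilities, and their definition needs no absolute continuity assumption. If $\cM$ has a Lebesgue density $h$ and $S_j$ is $C^1$, then $a_j=1\wedge\big((h\circ S_j)|\det\nabla S_j|/h\big)$. We call the computation of one value $a_j(z)$ an \emph{evaluation}. In our algorithms each evaluation needs the target density at one new point.

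A \emph{trial at $z$} draws $j$ uniformly from $\{1,\dots,p\}$. With probability $a_j(z)$ it succeeds, with outcome $S_jz$. Its law is the sub-Markov kernel
\begin{equation}\label{eq:K}
 K(z,dz')=\frac1p\sum_{j=1}^pa_j(z)\,\delta_{S_jz}(dz').
\end{equation}
Each sampler in this paper draws $v\sim\cV(q,\cdot)$ and runs a routine at $z=(q,v)$. If the routine returns a point $z'$, the chain moves to $\Pi_1z'$. If it returns \fail, the chain stays at $q$. Every call uses fresh independent randomness.

\begin{algorithm}[ht]
\caption{(Recursive acceptance) $\Try(z,n)$}\label{alg:try}
\begin{algorithmic}[1]
\For{$i=1,\dots,n$}
 \State Perform a trial at $z$.
 \If{it succeeds, with outcome $z'$,}
  \If{$\Try(z',i-1)$ returns \fail} \Return $z'$. \EndIf
 \EndIf
\EndFor
\State \Return \fail.
\end{algorithmic}
\end{algorithm}

Note that $\Try(z,0)$ fails at once. To describe the law of Algorithm \ref{alg:try}, define
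\begin{equation}\label{eq:alpha}
 s_0=1,\qquad s_i=s_{i-1}(1-Ks_{i-1}),\qquad
 \alpha^{(n)}_j(z)=\frac{a_j(z)}p\sum_{i=0}^{n-1}s_i(z)\,s_i(S_jz)\quad(j\ge1),
\end{equation}
and set $\alpha_0^{(n)}=s_n$. For $n=1$ this is the Metropolis solution \cite[Corollary 2.6]{GHKM24} with equal weights.

\begin{Theorem}\label{thm:main}
Let $X,Y,\mu,\cV$ be arbitrary, let $S_1,\dots,S_p$ satisfy (H1), and let $n\ge1$.
\begin{itemize}
\item[(i)] Algorithm \ref{alg:try} realizes $\alpha^{(n)}$, which is an acceptance mechanism satisfying (H3). In particular $P^{\alpha^{(n)}}$ is $\mu$-reversible.
\item[(ii)] If $z\sim\cM$, the expected number of evaluations made by $\Try(z,n)$, including all recursive calls, is at most $n$.
\item[(iii)] Every mechanism $\beta$ satisfying (H3) obeys $\Acc(\beta)\le(2+p/n)\Acc(\alpha^{(n)})$.
\item[(iv)] For $j\ge1$, $\alpha^{(n)}_j$ is nondecreasing in $n$. Hence the spectral gap is nondecreasing in $n$ and every asymptotic variance is nonincreasing. The limit $\alpha^{(\infty)}$ is a maximal solution of (H3): a solution $\beta$ with $\beta_j\ge\alpha_j^{(\infty)}$ for all $j\ge1$ equals $\alpha^{(\infty)}$ almost everywhere.
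\end{itemize}
\end{Theorem}

\begin{Remark}
Part (ii) bounds a mean, and a single step can cost much more. If the initial law is at most $C\mu$, then so is the law at every later time, and each step costs at most $Cn$ on average. Bounds that hold for every run are given in Section \ref{sec:par}.
\end{Remark}

\subsection{The case of a general score}\label{sec:score}

To favour valuable moves, we sort them into bands of comparable score and give priority to the higher bands. Given $U\in[0,1)$, \emph{band} $k\in\ZZ$ consists of the pairs $(z,z')$ with
\[
 \theta_k\le w(z,z')<\theta_{k+1},\qquad \theta_k=4^{k+U},
\]
where $w(z,z')$ stands for $w(\Pi_1z,\Pi_1z')$. Let $\Try_k$ be Algorithm \ref{alg:try}, modified at all depths so that a trial whose proposed move is outside band $k$ fails without an evaluation. At most $p$ bands contain a move from a given state, and the other bands are skipped.

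\begin{algorithm}[ht]
\caption{(Recursive acceptance with a score)}\label{alg:score}
\begin{algorithmic}[1]
\State Draw $U$ uniformly from $[0,1)$.
\State Run $\Try_k(z,n)$ for \emph{decreasing} $k$, until some band $k$ returns a point $z'$. If none does, \Return \fail.
\State Run $\Try_l(z',n)$ for \emph{increasing} $l>k$. As soon as one of these returns a point, \Return \fail.
\State \Return $z'$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:score}
Assume (H1), and let $w$ be a score with $\cJ_w(\alpha^{(1)})<\infty$. Algorithm \ref{alg:score} realizes a mechanism $\alpha^{w,n}$ satisfying (H3). If $z\sim\cM$, it makes at most $2n$ evaluations on average. Every mechanism $\beta$ satisfying (H3) obeys
\[
 \cJ_w(\beta)\le 3.7\Big(2+\frac pn\Big)\cJ_w(\alpha^{w,n}).
\]
\end{Theorem}

The count $2n$ omits the computations of $S_j$ and $w$ for proposals outside the current band. It is the relevant count when the target is the expensive part, as in inverse problems for partial differential equations.

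By mixing scores one can handle many observables together.

\begin{Corollary}\label{cor:gap}
Assume (H1). Let $\beta$ satisfy (H3) and let $\cF\subset L^2(\mu)$ be a finite-dimensional subspace. There is a finite mixture $\alpha$ of mechanisms $\alpha^{w,p}$, whose scores are sums of squared increments of elements of $\cF$, such that
\[
 \cE_\beta(f)\le12\,\cE_\alpha(f)\qquad\text{for all }f\in\cF.
\]
In particular, if $X$ is finite, such a mixture attains at least $1/12$ of the spectral gap of any given solution of (H3).
\end{Corollary}

The mixture is obtained by an existence argument and depends on the target. Reversibility and the cost bound $2p$ hold for every mixture.

\section{Incorporating parallel evaluations}\label{sec:par}

The preceding routines perform their trials one after another. With $p$ processors, the natural unit of cost is a \emph{round}, meaning a batch of at most $p$ trials whose starting points are determined by earlier rounds.

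Fix an integer $2\le c\le p$ and put $L=\lfloor\log_cp\rfloor$. Algorithm \ref{alg:par} assigns random \emph{prices} to a state, which reflect the scores of the alternatives available there. A move is made only if its score exceeds the prices at both of its ends. Prices of higher order are more expensive to compute, so the list of candidates is shortened before each order is requested. Lists keep repeated entries, and ties are broken by the order of the trials.

\begin{algorithm}[ht]
\caption{(Parallel acceptance with a score)}\label{alg:par}
\begin{algorithmic}[1]
\Statex \emph{Subroutine} $\Sieve(z,i,b)$, for $i\ge0$ and $b\in\{0,1\}$. The first output of $\Sieve(z,i,0)$ is called $\Price(z,i)$.
\State Perform $c^i-1+b$ trials at $z$ in parallel. List the outcomes $z'$ with $w(z,z')>0$. Set $\psi:=0$.
\For{$l=1,\dots,i$}
 \State \emph{Cut} all but the $c^{i-l}-1+b$ entries of highest score. Raise $\psi$ to the highest score cut so far.
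 \If{$l<i$}
  \State In parallel over the entries $z'$, \emph{remove} $z'$ if $\Price(z',l)\ge w(z,z')$.
 \EndIf
\EndFor
\State \Return $\psi$ and the list.
\Statex \emph{Main routine} at $z$.
\State Draw $i$ uniformly from $\{0,\dots,L\}$. Run $\Sieve(z,i,1)$ to get $\psi$ and a list with at most one entry.
\State If the list is empty, \Return \fail. Otherwise let $z'$ be its entry.
\State If $w(z,z')$ strictly exceeds $\psi$, $\Price(z',i)$ and each $\Price(z,l)$ with $1\le l<i$, \Return $z'$.
\State \Return \fail.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:par}
Assume (H1) and let $w$ be any score. Algorithm \ref{alg:par} realizes a mechanism $\hat\alpha$ satisfying (H3). From every state, every run ends within $2^{L+1}$ rounds. Every mechanism $\beta$ satisfying (H3) obeys
\[
 \cJ_w(\beta)\le2cL(L+1)\,\cJ_w(\hat\alpha).
\]
\end{Theorem}

Here every computation of $S_j$, $w$ or $a_j$ belongs to a counted trial. For $p\ge4$, the choice $c=2^{\lceil\sqrt{\log_2p}\rceil}$ gives at most $2^{1+\sqrt{\log_2p}}$ rounds and a loss of at most $8(\log_2p)2^{\sqrt{\log_2p}}$. A large fixed $c$ gives $O(p^\varepsilon)$ rounds and a loss of $O_\varepsilon(\log^2p)$.

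\section{Applications for algorithm design}\label{sec:app}

\subsection{Clouds with an arbitrary joint law}

Let $Q$ be a Markov kernel on $X$. Our routines can be run directly on $X$ if a trial is taken to be one Metropolis--Hastings proposal from $Q$ followed by its test. They then compete with every way of correlating $p$ proposals and every reversible way of choosing among them.

\begin{Corollary}\label{cor:indep}
Let $P^\beta$ be any $\mu$-reversible kernel with $p$ proposals, built from arbitrary measurable maps. Suppose that the conditional laws of $q_1,\dots,q_p$ given the current state average to $Q$. When run on $X$ as above, Algorithms \ref{alg:try}, \ref{alg:score} and \ref{alg:par} give $\mu$-reversible chains. They satisfy the cost bounds and the comparisons with $\beta$ stated in Theorems \ref{thm:main}, \ref{thm:score} and \ref{thm:par}. For Algorithm \ref{alg:score} we assume that the nonzero values of $w$ lie in a compact subset of $(0,\infty)$, so that there are finitely many bands.
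\end{Corollary}

For instance, $\Try(q,p)$ chooses among at most $p$ independent draws from $Q(q,\cdot)$. Its acceptance rate is at least one third of that of any multiple-try, antithetic or conditionally independent sampler with $p$ proposals and the same marginals.

\subsection{Conditionally independent proposals and mpCN}

One family of clouds needs no recursion. As in \cite[Section 2.3]{GHKM24}, let $\mu=\pi\mu_0$ with $\mu_0$ $\sigma$-finite and $\pi>0$. Let $Q,\overline Q$ be Markov kernels with $Q(q,d\tilde q)\mu_0(dq)=\overline Q(\tilde q,dq)\mu_0(d\tilde q)$. Take $Y=X^p$, let $S_j$ exchange $q_0$ and $q_j$, and set
\[
 \cV(q_0,dq_1,\dots,dq_p)=\int_X\prod_{j=1}^pQ(q,dq_j)\,\overline Q(q_0,dq),
 \qquad \alpha_j=\frac{\pi(q_j)}{\sum_{k=0}^p\pi(q_k)} .
\]
This family contains mpCN. Write $\cE_p$ for the Dirichlet form of this Barker mechanism.

\begin{Proposition}\label{prop:barker}
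For every $f\in L^2(\mu)$ we have $\cE_p(f)\le\cE_{p+1}(f)$, so the spectral gap is nondecreasing in $p$. Moreover, $\cE_\beta(f)\le2\cE_p(f)$ for every solution $\beta$ of (H3) for these involutions.
\end{Proposition}

For proposals that do not depend on the state, the first inequality is due to Laitinen and Vihola \cite[Lemma 13]{LV25}. For $p=1$, the second is the familiar comparison between the Barker and Metropolis rules \cite{LR13}.

\section{Case studies}\label{sec:cases}

\subsection{Lower bounds on the hypercube}

Let $X=\{0,1\}^p$, let $Y$ be a single point, and let $S_j$ flip coordinate $j$. An \emph{exact procedure with budget $n$} is a randomized algorithm of the following kind. It is told the current state and the value there of an unnormalized target density. It requests further values of this density adaptively, and then selects the current state or one of the proposals. For every target, it must preserve that target and make at most $n$ requests on average in equilibrium.

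\begin{Proposition}\label{prop:lower}
\begin{itemize}
\item[(i)] For every exact procedure with budget $n$, there is a target for which its acceptance rate is at most $n/p$ while some solution of (H3) has acceptance rate $1$.
\item[(ii)] Let $\mu$ be uniform. For every mechanism $\alpha$ there are a function $f$ and a solution $\beta$ of (H3) with $\cE_\beta(f)=1/2$ and $\cE_\alpha(f)\le1/(2p)$.
\end{itemize}
\end{Proposition}

By (i) and Theorem \ref{thm:main}, the best guarantee available with budget $n$ lies between $\max\{1,p/n\}$ and $2+p/n$. By (ii), no single mechanism is nearly optimal for all scores. The score must therefore be an input in Theorems \ref{thm:score} and \ref{thm:par}.

\subsection{A target with hubs}

Many rules first select a candidate from the cloud, giving equal probability to candidates of equal density, and then accept or reject it by some test. Barker selection and the informed proposals of \cite{Zan20} are of this type. The next example shows that such selection can be a poor choice whatever test follows.

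Let $m$ be even, $p=m^2+1$ and $X=\ZZ_{m^2}\times\{0,1\}$, and let $Y$ be a single point. Define involutions by
\[
 S_j(x,0)=(x+j,1),\quad S_j(x,1)=(x-j,0)\quad(1\le j\le m^2),\qquad
 S_p(x,\epsilon)=(x+m^2/2,\epsilon).
\]
Let $\mu$ be uniform on the $m^2$ points $(x,0)$ together with the $m$ \emph{hubs} $(1,1),\dots,(m,1)$.

\begin{Proposition}\label{prop:hubs}
In this example, every $\mu$-invariant rule of the type just described has acceptance rate at most $3/(m+1)$. Some solution of (H3) has acceptance rate $m/(m+1)$, and $\Acc(\alpha^{(p)})\ge2/9$.
\end{Proposition}

\section{Outlook}\label{sec:outlook}

We have not determined the best constants at linear cost. The term $p/n$ in Theorem \ref{thm:main} is sharp, but we do not know whether another rule can lower the additive constant $2$, and the factor $3.7$ in Theorem \ref{thm:score} has not been optimized. We also have no lower bound on the number of rounds. In particular, we do not know whether the rounds and the loss in Theorem \ref{thm:par} can both be made polylogarithmic in $p$.

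On the practical side, our results take the score as given. Corollary \ref{cor:gap} suggests learning a mixture of quadratic scores during a warm-up phase. Numerical tests of this idea, and of the three algorithms themselves, remain to be done.

\appendix

\section{Appendix: Trial kernels and flows}\label{app:tools}

The proofs use only the following structure. Let $(E,\nu)$ be a probability space and let $K$ be a sub-Markov kernel on $E$, describing the outcome of a successful trial. We assume that
\[
 \Lambda(dz,dz')=\nu(dz)K(z,dz')
\]
is symmetric. Consequently, for measurable $g\ge0$,
\begin{equation}\label{eq:transport}
 \int_E g(z)\,\nu(dz)\,K(z,dz')=Kg(z')\,\nu(dz').
\end{equation}
A \emph{$p$-flow} is a measure $\Gamma$ on $E^2$ such that $\Gamma\le p\Lambda$ and both marginals of $\Gamma$ are at most $\nu$. A routine is \emph{balanced} if, started from $z$, it returns a point with sub-probability law $\chi(z,z')K(z,dz')$ for some symmetric $\chi\ge0$. Its mean score is then $\int w\chi\,d\Lambda$.

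\begin{Lemma}\label{lem:dict}
Assume (H1), and take $E=Z$, $\nu=\cM$ and $K$ as in \eqref{eq:K}.
\begin{itemize}
\item[(i)] The measure $\Lambda$ is symmetric.
\item[(ii)] A balanced routine realizes the mechanism $\alpha_j(z)=p^{-1}a_j(z)\chi(z,S_jz)$, $j\ge1$. This mechanism satisfies (H3), and $\cJ_w(\alpha)=\int w\chi\,d\Lambda$.
\item[(iii)] If $\beta$ satisfies (H3), then $\Gamma_\beta=\sum_{j\ge1}(I,S_j)^*(\beta_j\cM)$ is a symmetric $p$-flow, and $\cJ_w(\beta)=\int w\,d\Gamma_\beta$.
\end{itemize}
\end{Lemma}

\begin{proof}
The map $S_j^*$ is an order preserving involution on measures, and it exchanges $\cM$ and $S_j^*\cM$. It therefore fixes their minimum $a_j\cM$. The image of an $S_j$-invariant measure under $(I,S_j)$ is symmetric. This gives (i) and the symmetry of $\Gamma_\beta$.

The function $\chi(z,S_jz)$ is $S_j$-invariant, which gives (ii). For (iii), we have $\beta_j\cM\le\cM$ and $\beta_j\cM=S_j^*(\beta_j\cM)\le S_j^*\cM$. Hence $\beta_j\cM\le a_j\cM$, and so $\Gamma_\beta\le p\Lambda$. Both marginals of $\Gamma_\beta$ equal $(1-\beta_0)\cM$.
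\end{proof}

We will also use the inequality
\begin{equation}\label{eq:cover}
 1\le(1-s)+(1-s')+ss'\qquad\text{for }s,s'\in[0,1],
\end{equation}
which is a rearrangement of $(1-s)(1-s')\ge0$.

\section{Appendix: Rigorous proofs}\label{app:proofs}

In Sections \ref{pf:main}, \ref{pf:score} and \ref{pf:par} we work in the setting of Appendix \ref{app:tools}. We show that each routine is balanced and compare it with an arbitrary $p$-flow $\Gamma$. Lemma \ref{lem:dict} then gives the stated theorems.

\subsection{Proof of Proposition \ref{prop:conv}}\label{pf:conv}

The measure $\mu(dq)P^\alpha(q,d\tilde q)$ is the sum of $J=\sum_{j\ge1}(q_0,q_j)^*(\alpha_j\cM)$ and the symmetric measure $(q_0,q_0)^*(\alpha_0\cM)$. Hence $J$ is symmetric. Append to $v$ an independent uniform cyclic shift of the labels $1,\dots,p$, and relabel the proposals and their probabilities by this shift. We may then assume that $(q_0,q_j)^*(\alpha_j\cM)=J/p$ for each $j\ge1$. Let $N_j(q,\tilde q,dv)$ be a regular conditional law of $v$ given $(q_0,q_j)=(q,\tilde q)$ under $\alpha_j\cM$.

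The new auxiliary variable is $(v,i,v',x)\in Y\times\{0,\dots,p\}\times Y\times(X\sqcup\{*\})$. Given $q$, draw $v\sim\cV(q,\cdot)$ and draw $i$ with probabilities $\alpha_i(q,v)$. Then draw $v'\sim N_i(q_i(q,v),q,\cdot)$, with $v'=v$ if $i=0$, and set $x=*$.

Fix $j\ge1$ and write $\tilde q=q_j(q,v)$. On $\{i=j\}$, the law of $(q,v,\tilde q,v')$ is
\[
 p^{-1}J(dq,d\tilde q)\,N_j(q,\tilde q,dv)\,N_j(\tilde q,q,dv'),
\]
which is invariant under $(q,v)\leftrightarrow(\tilde q,v')$. In particular $q_j(\tilde q,v')=q$ almost surely on $\{i=j\}$. Let $A_j$ be the set where $i=j$, $x=*$ and this identity holds. On $A_j$ define
\[
 \tilde S_j(q,v,j,v',*)=(\tilde q,v',j,v,*).
\]
This is a measure preserving involution of $A_j$. Let $\tilde S_j$ exchange each point $(q,v,i,v',*)\notin A_j$ with $(\tilde q,v,i,v',q)$, and let it fix all remaining points.

Then $\tilde S_j$ is a measurable involution, and it proposes $q_j(q,v)$ whenever $x=*$. The sets $A_j$ are disjoint, and the mechanism $\tilde\alpha_j=\one_{A_j}$, $j\ge1$, satisfies (H3). It selects the index $i$ almost surely, which proves the claim.

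\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

We call iteration $i$ of the loop in Algorithm \ref{alg:try} \emph{stage $i$}.

(i) We show by induction that $\Try(z,i)$ fails with probability $s_i(z)$. This is clear for $i=0$. The first $i-1$ stages of any call with second argument at least $i$ form a run of $\Try(z,i-1)$. So the call reaches stage $i$ with probability $s_{i-1}(z)$. It then returns a point with sub-probability law $K(z,dz')s_{i-1}(z')$, and otherwise goes on. This gives the recursion in \eqref{eq:alpha} and shows that $0\le s_i\le s_{i-1}\le1$. Summing over the stages, we find that $\Try(\cdot,n)$ is balanced, with
\begin{equation}\label{eq:chi}
 \chi_n(z,z')=\sum_{i=0}^{n-1}s_i(z)s_i(z'),\qquad
 \int\chi_n(z,z')K(z,dz')=1-s_n(z).
\end{equation}

(ii) We prove a stronger statement, which is needed later:
\begin{equation}\label{eq:occ}
 \text{if $z\sim\nu$, the mean number of trials performed at points of a set $B$ is at most $n\nu(B)$.}
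\end{equation}
Consider the trials performed at stages greater than $i$, over all calls in the recursion. We show by downward induction on $i$ that the mean measure of their locations has a density $T_i$ with respect to $\nu$, and that
\begin{equation}\label{eq:T}
 T_i\le(n-i)s_i .
\end{equation}
For $i=n$ there are no such trials, and $T_n=0$.

Suppose the claim holds for some $i\ge1$. The calls with second argument at least $i$ are the initial call and the calls created by successful trials at stages greater than $i$. By \eqref{eq:transport}, the mean measure of their locations is $(1+KT_i)\nu$. Each of them uses fresh randomness, so a call located at $z$ reaches stage $i$ with probability $s_{i-1}(z)$. It performs exactly one trial of its own at that stage. Hence
\[
 T_{i-1}=T_i+s_{i-1}(1+KT_i).
\]
Using \eqref{eq:T}, then $s_i\le s_{i-1}$, and finally \eqref{eq:alpha}, we obtain
\[
 T_{i-1}\le s_{i-1}+(n-i)\big(s_i+s_{i-1}Ks_{i-1}\big)=(n-i+1)s_{i-1}.
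\]
This completes the induction. The case $i=0$ is \eqref{eq:occ}, and $B=E$ gives (ii).

(iii) By \eqref{eq:chi}, the acceptance rate of the routine is $A=\int(1-s_n)\,d\nu=\int\chi_n\,d\Lambda$. Integrate \eqref{eq:cover}, with $s=s_n(z)$ and $s'=s_n(z')$, against $\Gamma$. Since $n\,s_n(z)s_n(z')\le\chi_n(z,z')$, this yields
\begin{equation}\label{eq:acc}
 \Gamma(E^2)\le2A+p\int s_n(z)s_n(z')\,d\Lambda\le\Big(2+\frac pn\Big)A .
\end{equation}

(iv) The functions $\chi_n$ increase with $n$, and so do the $\alpha_j^{(n)}$ for $j\ge1$ and the Dirichlet forms. The statement about the gap follows. The statement about variances is the Peskun--Tierney theorem \cite[Theorem 4]{Tie98}: of two reversible kernels, one that dominates the other off the diagonal has no larger asymptotic variances.

Let $\chi_\infty$ and $s_\infty$ be the monotone limits. Then $\int\chi_\infty(z,z')K(z,dz')=1-s_\infty(z)$, and $\alpha^{(\infty)}$ satisfies (H3) as in Lemma \ref{lem:dict}. Since $\chi_\infty$ is finite $\Lambda$-almost everywhere, $s_\infty(z)s_\infty(z')=0$ holds $\Lambda$-almost everywhere.

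For $\beta$ as in (iv), the measure $\Delta=\Gamma_\beta-\chi_\infty\Lambda$ is nonnegative, symmetric and at most $p\Lambda$. Its marginals are at most $s_\infty\nu$. It therefore gives no mass to $\{s_\infty(z)=0\}\cup\{s_\infty(z')=0\}$, whose complement is $\Lambda$-null. Thus $0=\Delta(E^2)=\sum_{j\ge1}\int(\beta_j-\alpha_j^{(\infty)})\,d\cM$, and the proof is complete.

\subsection{Proof of Theorem \ref{thm:score}}\label{pf:score}

Fix $U$ for now. The restriction $K_k$ of $K$ to band $k$ again satisfies the assumptions of Appendix \ref{app:tools}, because the band is a symmetric set. Let $P_k(z,dz')$ be the law of the point returned by $\Try_k(z,n)$, and set
\[
 r_k(z)=1-P_k(z,E),\qquad u_k=\prod_{l\ge k}r_l,\qquad \Gamma_k(dz,dz')=\nu(dz)P_k(z,dz').
\]
By Section \ref{pf:main}, $\Gamma_k$ is symmetric, is carried by band $k$, and has marginals $(1-r_k)\nu$. Algorithm \ref{alg:score} returns a point with law
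\[
 \sum_ku_{k+1}(z)\,u_{k+1}(z')\,P_k(z,dz').
\]
So it is balanced, and it remains balanced after averaging over $U$.

\emph{Cost.} Let $g_l(z)$ be the probability that a proposal from $z$ lies in band $l$, so that $\sum_lg_l\le1$. By \eqref{eq:occ}, a run of $\Try_l(\cdot,n)$ started from a measure at most $\nu$ makes at most $n\int g_l\,d\nu$ evaluations on average. In step 2, $\Try_l$ is started from $u_{l+1}\nu\le\nu$. In step 3, it is started from a measure whose density is at most
\[
 \sum_{k<l}(1-r_k)\prod_{k<m<l}r_m\le1,
\]
since the sum telescopes. Adding over $l$ and over both steps gives the bound $2n$.

\emph{Score.} Put $V_k=\int(1-u_k)\,d\nu$ and $M_k=\int u_{k+1}(z)u_{k+1}(z')\,d\Gamma_k$. The mean score $\cJ^U$ of the routine, given $U$, is at least $\sum_k\theta_kM_k$. Since $u_{k+1}(z)\le u_{k+1}(z)u_{k+1}(z')+1-u_{k+1}(z')$, we have
\begin{equation}\label{eq:V}
 V_k-V_{k+1}=\int u_{k+1}(z)\,d\Gamma_k\le M_k+V_{k+1}.
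\end{equation}
Let $\Sigma=\sum_k\theta_kV_k$. From $\Gamma_l\le n\Lambda$ we get $V_k\le n\Lambda(w\ge\theta_k)$, so $\Sigma\le\frac43n\int w\,d\Lambda<\infty$. Multiplying \eqref{eq:V} by $\theta_k$ and summing gives $\Sigma\le\cJ^U+\Sigma/2$. Hence $\Sigma\le2\cJ^U$.

Let $\underline w$ equal $\theta_k$ on band $k$, and $0$ where $w=0$. The restriction of $\Gamma$ to band $k$ is a $p$-flow for $K_k$. By \eqref{eq:acc} and $1-r_k\le1-u_k$,
\[
 \int\underline w\,d\Gamma\le\Big(2+\frac pn\Big)\sum_k\theta_k\int(1-r_k)\,d\nu
 \le2\Big(2+\frac pn\Big)\cJ^U .
\]
Finally, the average of $\underline w$ over $U$ is $w\int_0^14^{-t}\,dt=3w/(4\ln4)$. Averaging the last display proves the theorem, because $(8\ln4)/3<3.7$.

\subsection{Proof of Corollary \ref{cor:gap}}

If $\cE_{\alpha^{(1)}}(f)=0$, then by Lemma \ref{lem:dict}(iii) the increments of $f$ vanish almost everywhere for every solution of (H3). Passing to a complement of the subspace of such $f$, we may assume that $\cE_{\alpha^{(1)}}$ is positive definite on $\cF$.

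Fix a basis $F=(f_1,\dots,f_d)$ of $\cF$ and let $D(\alpha)$ be the matrix of $\cE_\alpha$ in this basis. For a positive semidefinite matrix $H$, the score
\[
 w_H(q,\tilde q)=\tfrac12\big(F(q)-F(\tilde q)\big)^TH\big(F(q)-F(\tilde q)\big)
\]
is a sum of squared increments, and $\cJ_{w_H}(\alpha)=\tr(HD(\alpha))$. Let $\mathcal C$ be the convex set of symmetric matrices that lie below some finite convex combination of the matrices $D(\alpha^{w_H,p})$, in the order of quadratic forms.

We claim that $D(\beta)/11.1$ lies in the closure of $\mathcal C$. Otherwise some symmetric $H$ satisfies
\[
 \tr(HD(\beta))/11.1>\sup_{D\in\mathcal C}\tr(HD).
\]
The supremum is finite only if $H$ is positive semidefinite. Taking $D=D(\alpha^{w_H,p})$ then contradicts Theorem \ref{thm:score} with $n=p$.

The claim also applies with $\alpha^{(1)}$ in place of $\beta$. So $\mathcal C$ contains a positive definite matrix, and $0$ is an interior point of $\mathcal C$. By convexity, $D(\beta)/12\in\mathcal C$, which is the assertion.

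\subsection{Proof of Theorem \ref{thm:par}}\label{pf:par}

\emph{Rounds.} We claim that for $i\ge1$ the routine $\Sieve(z,i,b)$ takes at most $2^{i-1}$ rounds, each with at most $c^i$ trials. It begins with one round. Then, for each $1\le l<i$, it runs at most $c^{i-l}$ copies of $\Price(\cdot,l)$ side by side. By induction these take $2^{l-1}$ rounds of at most $c^{i-l}c^l$ trials, and $1+\sum_{l=1}^{i-1}2^{l-1}=2^{i-1}$. The main routine thus takes at most $3\cdot2^{i-1}$ rounds if $i\ge1$, and one round if $i=0$. Since $i\le L$ and $c^L\le p$, the stated bound follows.

\emph{The law of the prices.} Let $\psi_l(z)$, $l\ge1$, be independent outputs of $\Price(z,l)$. Define
\[
 \phi_i(z)=\max\{0,\psi_1(z),\dots,\psi_i(z)\},\qquad G_i(z,t)=\Prb(\phi_i(z)<t).
\]
The function $G_i(z,t)$ is nonincreasing in $i$ and nondecreasing in $t$, and it vanishes at $t=0$.

In a run of $\Sieve(z,i,b)$ with $i\ge1$, attach in advance to each successful trial independent prices of orders $1,\dots,i-1$ at its outcome, whether or not the routine asks for them. Call the trial \emph{$l$-live} if its score is positive and exceeds its first $l$ prices. For $t>0$, let $N_l(t)$ be the number of $l$-live trials with score at least $t$. Independently, each trial is counted in $N_l(t)$ with probability
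\[
 \kappa_l(z,t)=\int\one_{\{w\ge t\}}\,G_l(z',w)\,K(z,dz'),\qquad w=w(z,z').
\]
Suppose that no entry with score at least $t$ has been cut before pass $l$ of the loop. Then the list holds exactly $N_{l-1}(t)$ such entries at the start of that pass. One of them is cut in that pass if and only if their number exceeds the number of entries retained. Therefore the output $\psi$ satisfies
\begin{equation}\label{eq:sieve}
 \psi<t\quad\Longleftrightarrow\quad N_{l-1}(t)\le c^{i-l}-1+b\ \text{ for all }l=1,\dots,i.
\end{equation}
Taking $b=0$ and using Markov's inequality, we obtain
\begin{equation}\label{eq:markov}
 \Prb(\psi_i(z)\ge t)\le\sum_{l=1}^i\frac{c^i\kappa_{l-1}(z,t)}{c^{i-l}}=\sum_{l=0}^{i-1}c^{l+1}\kappa_l(z,t).
\end{equation}

\emph{Balance.} Take $b=1$ and $i\ge1$. Consider one of the $c^i$ trials, with outcome $z'$ and score $w>0$. It is the final entry and has $w>\psi$ if and only if it is $(i-1)$-live and $\psi<w$. If it is $(i-1)$-live, it contributes exactly $1$ to each count $N_{l-1}(w)$. In that case \eqref{eq:sieve} shows that $\psi<w$ if and only if the other $c^i-1$ trials satisfy the right side of \eqref{eq:sieve} with $b=0$ and $t=w$. This has probability $\Prb(\psi_i(z)<w)$.

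At most one trial is the final entry. Summing over the trials, we see that the sieve produces an entry whose score exceeds $\psi$ with law
\[
 c^i\,G_{i-1}(z',w)\,\Prb(\psi_i(z)<w)\,K(z,dz').
\]
The remaining tests are passed with probability $\Prb(\psi_i(z')<w)\,G_{i-1}(z,w)$. Given $i$, the main routine therefore returns a point with law
\[
 c^i\,G_i(z,w)\,G_i(z',w)\,K(z,dz').
\]
For $i=0$ the routine is a single trial, and the same formula holds. The routine is thus balanced, and its mean score is
\[
 \cJ=\frac1{L+1}\sum_{i=0}^L\sigma_i,\qquad \sigma_i=c^i\int w\,G_i(z,w)\,G_i(z',w)\,d\Lambda .
\]

\emph{Score.} For $t>0$, \eqref{eq:markov} and the monotonicity of $G_i$ in $i$ give
\[
 1-G_L(z,t)=\sum_{i=1}^LG_{i-1}(z,t)\,\Prb(\psi_i(z)\ge t)
 \le L\sum_{l=0}^{L-1}c^{l+1}G_l(z,t)\,\kappa_l(z,t).
\]
Integrate in $t$ and in $z$, and use $\int_0^wG_l(z,t)\,dt\le w\,G_l(z,w)$. This yields
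\[
 \int\Exp\phi_L(z)\,\nu(dz)\le cL\sum_{l=0}^{L-1}\sigma_l .
\]
By Markov's inequality, $w\,(1-G_L(z,w))\le\Exp\phi_L(z)$. Hence \eqref{eq:cover} implies
\[
 w\le\Exp\phi_L(z)+\Exp\phi_L(z')+w\,G_L(z,w)\,G_L(z',w).
\]
Integrating against the $p$-flow $\Gamma$ and using $p<c^{L+1}$, we conclude that
\[
 \int w\,d\Gamma\le2cL\sum_{l=0}^{L-1}\sigma_l+pc^{-L}\sigma_L\le2cL(L+1)\,\cJ .
\]

\subsection{Proof of Corollary \ref{cor:indep}}

Let $\eta(dq,d\tilde q)=\mu(dq)Q(q,d\tilde q)$ and let $\eta^T$ be its transpose. The Metropolis--Hastings probability is $a=d(\eta\wedge\eta^T)/d\eta$. Take $E=X$, $\nu=\mu$ and $K(q,d\tilde q)=a(q,\tilde q)Q(q,d\tilde q)$. Then $\Lambda=\eta\wedge\eta^T$ is symmetric, and every balanced routine defines a $\mu$-reversible chain.

As in Section \ref{pf:conv}, the measure $\Gamma=\sum_{j\ge1}(q_0,q_j)^*(\beta_j\cM)$ is symmetric. Its marginals are at most $\mu$, and $\Gamma\le p\eta$ because $\beta_j\le1$. By symmetry $\Gamma\le p\Lambda$; this is the bound of \cite[Theorem 1]{PZ25}. So $\Gamma$ is a $p$-flow, and the estimates of Sections \ref{pf:main}, \ref{pf:score} and \ref{pf:par} apply.

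\subsection{Proof of Proposition \ref{prop:barker}}

By density it suffices to treat bounded $f$. Write $\cM_p$ for $\cM$. The relation between $Q$ and $\overline Q$ gives $\cM_p=\pi(q_0)\cN_p$, where $\cN_p=\int\prod_{j=0}^pQ(q,dq_j)\,\mu_0(dq)$ is exchangeable. Since $\cM_p$ is a marginal of $\cM_{p+1}$, we may work in $L^2(\cM_{p+1})$. Set
\[
 m_p=\frac{\sum_{j=0}^p\pi(q_j)f(q_j)}{\sum_{j=0}^p\pi(q_j)} .
\]
If $g(q_0,\dots,q_{p+1})$ is bounded and symmetric in $q_0,\dots,q_p$, then exchangeability gives
\[
 \int g\,(f(q_0)-m_p)\,d\cM_{p+1}
 =\frac1{p+1}\int g\sum_{j=0}^p\pi(q_j)\big(f(q_j)-m_p\big)\,d\cN_{p+1}=0 .
\]
Taking $g=m_p$ shows that $\cE_p(f)=\int f(q_0)(f(q_0)-m_p)\,d\cM_p=\|f(q_0)-m_p\|^2$. Taking $g=m_p-m_{p+1}$ then shows that
\[
 \cE_{p+1}(f)=\cE_p(f)+\|m_p-m_{p+1}\|^2\ge\cE_p(f).
\]

For the second claim, use $\frac12(f(q_0)-f(q_j))^2\le(f(q_0)-m_p)^2+(f(q_j)-m_p)^2$. The map $S_j$ exchanges the two terms on the right, so by (H3) they have the same integral against $\beta_j\cM_p$. Summing over $j$ gives $\cE_\beta(f)\le2\|f(q_0)-m_p\|^2=2\cE_p(f)$.

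\subsection{Proof of Proposition \ref{prop:lower}}

(i) Let $e_1,\dots,e_p$ be the neighbours of $0$. Run the procedure from $0$ with the density $\one_{\{0\}}$. By invariance it stays at $0$ almost surely. Let $\rho_j$ be the probability that it requests the value at $e_j$. Then $\sum_j\rho_j\le n$, so $\rho_j\le n/p$ for some $j$.

Now use the density $\one_{\{0,e_j\}}$ and the same random numbers. The run from $0$ is unchanged unless $e_j$ is requested, so it leaves $0$ with probability at most $n/p$. By invariance, the chain stays in $\{0,e_j\}$ and leaves $e_j$ with the same probability. Its acceptance rate is therefore at most $n/p$. The mechanism with $\beta_j\equiv1$ satisfies (H3) for this target and has acceptance rate $1$.

(ii) For the coordinate functions $f_j$ we have $\cE_\alpha(f_j)=\frac12\int\alpha_j\,d\mu$. These numbers sum to at most $1/2$, so one of them is at most $1/(2p)$. For that $j$, take $f=f_j$ and $\beta_j\equiv1$.

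\subsection{Proof of Proposition \ref{prop:hubs}}

From a point $(x,0)$, exactly $m+1$ proposals have positive density: the $m$ hubs and the point $S_p(x,0)$. Their densities are equal, so the last one is selected with probability at most $1/(m+1)$. In equilibrium, every other accepted move starts or ends at a hub. The hubs have total mass $1/(m+1)$, so by invariance these moves have probability at most $2/(m+1)$. The acceptance rate is therefore at most $3/(m+1)$.

The mechanism that always applies $S_p$ at the points $(x,0)$ and stays put elsewhere satisfies (H3). Its acceptance rate is $m/(m+1)\ge2/3$. Theorem \ref{thm:main}(iii) with $n=p$ now gives $\Acc(\alpha^{(p)})\ge2/9$.

\end{document}
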